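# Which stationary point does variable smoothing select? A threshold in the decay rate, with application to sparse atomic models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variable smoothing algorithm of Kume and Yamada minimizes a nonsmooth composite function over a parametrized nonconvex set by gradient steps on Moreau envelopes of index $\mu_n\propto n^{-1/\alpha}$. Its known guarantee is stationarity, for every $\alpha>1$. We ask whether $\alpha$ influences *which* stationary point is found. For semialgebraic or subanalytic data we prove that it does, with a threshold at $\alpha=2$. With stepsizes of order $\mu_n$, every bounded run converges, for every $\alpha>1$, and every local minimizer is stable if $\alpha<2$. If $\alpha\ge2$, the algorithm pursues a second objective: a local minimizer can be stable only if it maximizes the norm of a Lagrange multiplier among the neighboring minimizers. In sparse atomic models, this makes unused atoms search for correlation with the residual, and it lets the algorithm escape from spurious local minimizers.

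**Index terms:** variable smoothing, Moreau envelope, implicit bias, Łojasiewicz inequality, nonconvex constraint

## 1. Introduction

Sparse estimation under nonconvex constraints leads to the following problem, studied by Kume and Yamada [1, 2].

**Problem 1.1.** Let $\mathcal X,\mathcal Y,\mathcal Z$ be Euclidean spaces, and let $F:\mathcal Y\to\mathcal X$ parametrize a constraint set $C=F(\mathcal Y)$.
$$\mathop{\rm Minimize}_{y\in\mathcal Y}\ J(y):=(h+g\circ G)\circ F(y),$$
where (i) $h_F:=h\circ F:\mathcal Y\to\mathbb R$ and $G_F:=G\circ F:\mathcal Y\to\mathcal Z$ have locally Lipschitz derivatives; (ii) $g:\mathcal Z\to\mathbb R$ is $L$-Lipschitz and $\eta$-weakly convex.

Let $J_\mu$ be obtained from $J$ by replacing $g$ with its Moreau envelope ${}^\mu g$. Variable smoothing is the iteration
$$y_{n+1}=y_n-\gamma_n\nabla J_{\mu_n}(y_n),\qquad \mu_n=\mu_1n^{-1/\alpha},\tag{1}$$
with $0<\mu_1\le(2\eta)^{-1}$. Böhm and Wright [3] introduced it for linear $G_F$, with $\alpha=3$. In [1], $G_F$ is nonlinear, any $\alpha>1$ is allowed, and the experiments use $\alpha=2$. Both papers treat $\alpha$ as a parameter that controls speed.

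The analyses in [1, 2] give stationarity along subsequences. The whole sequence of a variable smoothing method need not converge [4]. For a splitting method with a linear inner map and definable data, Tao [5, Thm. 6.1] proves convergence when $1\le\alpha<2$. Xu, Li and Pong [6] give a Kurdyka–Łojasiewicz analysis of the method of [3], also with a linear inner map.

In this paper we ask whether $\alpha$ affects the answer that (1) returns. To our knowledge this question has not been considered. A heuristic suggests a threshold. As with a quadratic penalty, smoothing lowers the value attainable near a minimizer with multiplier $v$ by about $\mu\|v\|^2/2$. A valley of minimizers is thus tilted with a slope of order $\mu$. Stepsizes of order $\mu_n$ then allow a drift of order $\sum_n\mu_n^2$, which is infinite exactly when $\alpha\ge2$.

Theorem 3.2 shows that the cluster points satisfy a stationarity condition whose strength grows with $\alpha$. It also gives convergence for all $\alpha>1$ when the stepsizes are of order $\mu_n$. Theorem 3.4 establishes the threshold and the direction of the drift. Neither theorem assumes that the minimizers form a manifold, or any second-order condition. Section 4 gives an application, and the main proofs are in the appendices.

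**Notation.** $\nabla$ acts on $y$ only, and $A^*$ is the adjoint of $A$. Balls are closed. $B$ and $\kappa$ denote positive constants that may change from line to line. Along (1) we write $d_n:=\|\nabla J_{\mu_n}(y_n)\|$ and $\ell_n:=\|y_{n+1}-y_n\|=\gamma_nd_n$.

## 2. Preliminary

A *multiplier* at $y$ is a vector $v\in\partial g(G_F(y))$ with $\nabla h_F(y)+\mathrm DG_F(y)^*v=0$. A point is *stationary* if it has a multiplier.

Recall that ${}^\mu g(z)=\min_p\{g(p)+\|p-z\|^2/(2\mu)\}$. For $0<\mu\le\mu_1$, its gradient is $\mu^{-1}$-Lipschitz and bounded by $L$, and $v=\nabla\,{}^\mu g(z)$ is characterized by $v\in\partial g(z-\mu v)$ (see [3]). Put $v_\mu(y):=\nabla\,{}^\mu g(G_F(y))$. By Danskin's theorem, $J_\mu(y)$ is $C^1$ in $(y,\mu)$, and
$$\nabla J_\mu=\nabla h_F+\mathrm DG_F^*v_\mu,\qquad \partial_\mu J_\mu=-\tfrac12\|v_\mu\|^2,\qquad 0\le J-J_\mu\le\tfrac12L^2\mu.\tag{2}$$

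The characterization gives $v_\nu=\nabla\,{}^\mu g(G_F+(\mu-\nu)v_\nu)$, so $\|v_\mu-v_\nu\|\le L|\mu-\nu|/\mu$. Hence, on any ball,
$$\|\nabla J_\mu-\nabla J_{\mu_n}\|\le B/n\qquad(\mu_n\le\mu\le\mu_{n-1}).\tag{3}$$
Since $\partial g$ has a closed graph, we also obtain the following version of [1, Thm. 3.1].

**Fact 2.1.** If $(z_l,\nu_l)\to(y,0)$ and $\nabla J_{\nu_l}(z_l)\to0$, then every cluster point of $v_{\nu_l}(z_l)$ is a multiplier at $y$.

The next assumption holds throughout.

**Assumption 2.2.**

(a) The restrictions of $h_F,G_F,g$ to balls are definable in a polynomially bounded o-minimal structure that contains all power functions.

(b) The stepsizes come from a fixed rule. There is $c\in(0,1)$, and for each ball $K$ there is $\underline\gamma>0$, such that whenever $y_n\in K$,
$$J_{\mu_n}(y_{n+1})\le J_{\mu_n}(y_n)-c\,d_n\ell_n,\qquad \gamma_n\ge\underline\gamma\mu_n.\tag{4}$$

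Part (a) covers semialgebraic, analytic and subanalytic data [7, 8]. In particular it covers the sparse spectral clustering models of [1], with the $\ell_1$-norm or the minimax concave penalty (MCP). The backtracking of [1, Alg. 1] satisfies (b), because $\nabla J_\mu$ is $O(\mu^{-1})$-Lipschitz on balls.

We call the steps *short* if also $\gamma_n\le\overline\gamma\mu_n$ for a constant $\overline\gamma$. This holds for the stepsizes of [3], and for backtracking whose first trial is of order $\mu_n$. A *run* is a sequence $(y_n)_{n\ge n_1}$ generated by (1) from some index $n_1\ge1$.

We use cell decomposition, the monotonicity theorem, definable choice and curve selection [7], together with the following facts.

**Fact 2.3.**

(a) Let $\varphi(\mu)$ be definable and not identically zero near $0^+$. As $\mu\downarrow0$, we have $\varphi(\mu)\sim a\mu^p$ and $\mu\varphi'/\varphi\to p$ for some $a\ne0$ and $p\in\mathbb R$. In particular, $\mu\varphi'\to0$ if $\varphi$ is bounded.

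(b) Let $U,V\ge0$ be definable on a definable set. Suppose there is no definable curve in this set along which $0<U\to0$ and $V=O(U)$. Then there is $\theta\in(\frac12,1)$ such that $U^\theta\le V$ wherever $U$ is small enough.

Part (a) follows from [7, 8] and l'Hôpital's rule. In (b), definable choice shows that $\inf\{V/t: U=t\}\to\infty$ as $t\downarrow0$, and (a) bounds this function below by a negative power of $t$.

## 3. Selection by variable smoothing

We grade stationary points by how fast the smoothed gradient can vanish near them.

**Definition 3.1.** For $q\ge0$, let $S_q$ be the set of $y$ for which some sequence $(z_l,\nu_l)\to(y,0)$ satisfies $\nu_l^{-q}\nabla J_{\nu_l}(z_l)\to0$.

These sets shrink as $q$ grows, and $S_0$ consists of stationary points by Fact 2.1.

**Theorem 3.2.** Let $\alpha>1$, and consider a run contained in a ball $K$.

(a) Every cluster point belongs to $S_{\alpha-1}$.

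(b) If the steps are short, then $\sum_n\|y_{n+1}-y_n\|<\infty$, so the run converges.

(c) If $\alpha\ge2$, every cluster point has a multiplier whose norm lies in a finite set $\Sigma_K$. This set depends only on Problem 1.1 and $K$.

Consider a curve of minimizers in $K$ along which the multiplier is unique and has strictly monotone norm. By (c), all but finitely many of its points are excluded as limits of runs in $K$ when $\alpha\ge2$. To see which minimizers are preferred, we use a notion of stability in the spirit of [9].

**Definition 3.3.** A point $y^\star$ is *stable* if for each $r>0$ there are $\delta>0$ and $n_0$ such that every run with $n_1\ge n_0$ and $\|y_{n_1}-y^\star\|\le\delta$ stays within distance $r$ of $y^\star$.

For a local minimizer $y$ of $J$, define $s(y)\in[0,L]$ by
$$s(y)^2:=\limsup_{(z,\mu)\to(y,0)}\frac{2\,(J(y)-J_\mu(z))}{\mu}.$$

**Theorem 3.4.** Let $y^\star$ be a local minimizer of $J$. Let $M$ be the set of points in a sufficiently small open neighborhood of $y^\star$ at which $J=J(y^\star)$.

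(a) For $y\in M$, $s(y)$ is the norm of a multiplier at $y$.

(b) If $\alpha<2$ and the steps are short, then $y^\star$ is stable.

(c) If $\alpha\ge2$ and $y^\star$ is stable, then $y^\star$ is a local maximizer of $s$ on $M$.

(d) Let $\alpha\ge2$ and let the steps be short. If $y^\star$ has a unique multiplier and is a strict local maximizer of $s$ on $M$, then $y^\star$ is stable.

**Remark 3.5 (Comparisons with earlier work).**

(a) The convergence theorem of [5] covers the range $\alpha<2$, in arbitrary o-minimal structures. Theorem 3.2(b) requires polynomial boundedness. It allows nonlinear $G_F$ and every $\alpha>1$, including the values $2$ and $3$ used in [1] and [3].

(b) Selection by a slowly vanishing regularizer is classical in convex optimization [10], and noise is known to drive gradient methods along manifolds of minimizers toward flat ones [11]. Here the smoothing itself selects, and it favors large multipliers.

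(c) The proofs borrow three ideas. Rescaled control functions come from the proof of Thom's gradient conjecture [12], curves of minimal gradient from [13], and the discrete length estimate from [14].

**Remark 3.6 (Scope).** Theorem 3.2(a),(c) and Theorem 3.4(c) apply to [1, Alg. 1] unchanged. We do not prove convergence of the whole sequence without short steps. Nor do we claim that almost every run avoids all unstable points.

## 4. Application to sparse atomic models

### 4.1. Unused atoms

Valleys of minimizers occur whenever a penalty switches off part of a model. Let an analytic map $\phi:\mathbb R^p\to\mathbb R^N$ parametrize a set of atoms, and let $Q$ be an analytic loss. For $y=(a_j,w_j)_{j=1}^k$ and $\lambda>0$, consider
$$J(y)=Q(x)+\lambda\sum_jr(a_j),\qquad x=\sum_ja_j\phi(w_j),\tag{5}$$
where $r$ is the absolute value or the MCP, and $G_F(y)=(a_j)_j$.

Let $\psi_y(w):=-\langle\nabla Q(x),\phi(w)\rangle$ be the correlation of an atom with the residual. Writing $v_\mu(y)=(v_j)_j$, we have
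$$\partial_{a_j}J_\mu=v_j-\psi_y(w_j),\qquad \nabla_{w_j}J_\mu=-a_j\nabla_w\psi_y(w_j).\tag{6}$$
A stationary point thus has the unique multiplier $(\psi_y(w_j))_j$. For an *unused* atom, meaning $a_j=0$, stationarity asks only that $|\psi_y(w_j)|\le\lambda$.

For example, $a=0$ with $\max_j|\psi_y(w_j)|<\lambda$ is a local minimizer, and it is not global if $\sup_w|\psi_y(w)|>\lambda$. By Theorem 3.4(b), such points are stable for $\alpha<2$ and short steps.

**Corollary 4.1.** Consider (5) with $\alpha\ge2$.

(a) At every cluster point $y$ of a bounded run, each $w_j$ is a critical point of $\psi_y^2$, even if $a_j=0$.

(b) At a stable local minimizer $y$, each unused atom is a local maximizer of $|\psi_y|$.

(c) Suppose that $Q$ is convex, $r=|\cdot|$, and all local maximizers of $|\langle z,\phi(\cdot)\rangle|$ are global for every $z$. Then every stable local minimizer with an unused atom is a global minimizer.

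*Proof.* (a) We have $a_j=p_j+\mu v_j$ with $v_j\in\lambda\partial r(p_j)$. Since $p_jv_j\ge0$, this gives $|a_j|\ge\mu|v_j|$. Along a sequence witnessing $y\in S_1$, (6) yields $v_j\to\psi_y(w_j)$ and $|v_j|\,\|\nabla_w\psi(w_j)\|\to0$.

(b) Moving an unused $w_j$ changes neither $J$ nor $\psi_y$. By Theorem 3.4(a), $s^2=\sum_j\psi_y(w_j)^2$. Now apply Theorem 3.4(c).

(c) By (b), $|\psi_y|\le\lambda$ everywhere. Stationarity gives $a_j\psi_y(w_j)=\lambda|a_j|$. For any competitor $y'$, convexity gives
$$Q(x')\ge Q(x)-\sum_ja_j'\psi_y(w_j')+\lambda\|a\|_1\ge J(y)-\lambda\|a'\|_1.\qquad\square$$

The hypothesis on $\phi$ in (c) holds for rank-one matrices $uv^{\mathsf T}$ whose unit factors are parametrized by stereographic (Cayley) coordinates. For positively homogeneous factorizations, local minimizers with a zero component are known to be global [15, 16], by the certificate used above. That property fails for the normalized atoms in (5). Variable smoothing with $\alpha\ge2$ restores it for the stable local minimizers.

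### 4.2. An example showing both regimes

Take one atom $\phi(w)=(\cos w,\sin w)$, the loss $Q(x)=\frac12\|x-(0,1)\|^2$, and $0<\lambda<1$:
$$J(a,w)=\tfrac12+\tfrac12a^2-a\sin w+\lambda|a|.$$
Use backtracking with $c=\frac12$ and first trial $\gamma_n=(2+\mu_n^{-1})^{-1}$, starting at $n_1=1$. The trial step is
$$a^+=a-\gamma_n(a+v)+\gamma_n\sin w,\qquad w^+=w+\gamma_na\cos w,$$
where $v$ lies between $0$ and $a/\mu_n$. It preserves the strip $|a|\le1$, on which $\nabla J_{\mu_n}$ is $\gamma_n^{-1}$-Lipschitz. So it is always accepted there. It also preserves $[0,1]\times(0,\pi/2]$, where $w$ is nondecreasing.

*If $\alpha\ge2$, every run starting in this rectangle converges to the global minimizer $(1-\lambda,\pi/2)$.* Indeed, Theorem 3.2(b) and Corollary 4.1(a) give a limit with $w>0$ and $(\sin w-a)\cos w=0$. If $a=\sin w>0$, the multiplier would equal both $0$ and $\lambda$. Hence $w=\pi/2$, and stationarity gives $a=1-\lambda$.

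*If $\alpha<2$, every run starting near $(0,0)$ converges to a nonglobal local minimizer.* The origin is a local minimizer, hence stable. Each step is continuous and fixes the origin, so runs starting sufficiently close stay close forever. They converge by Theorem 3.2(b). Finally, the stationary points near the origin have $a=0$ and $|\sin w|<\lambda$.

Thus, for any fixed $\alpha<2$, an open set of initial points is trapped, although these points reach the global minimizer for every $\alpha\ge2$.

## Appendix A: Inequalities uniform in $\mu$

Let $K$ be a ball. All statements concern $y\in K$ and small $\mu$. A definable curve in $K\times(0,\mu_1]$ along which $\mu\to0$ can be written as $y(\mu)$. It has finite length near $0$, and $\mu y'(\mu)\to0$.

**Lemma A.1.**

(a) There are finitely many bounded definable $C^1$ functions $b_j(\mu)$ such that
$$\min_j|J_\mu(y)-b_j(\mu)|\le B\|\nabla J_\mu(y)\|.$$

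(b) There is a finite set $\Sigma_K$ with the following property. If $z_l\in K$, $\nu_l\to0$, $\nabla J_{\nu_l}(z_l)/\nu_l\to0$ and $v_{\nu_l}(z_l)\to v$, then $\|v\|\in\Sigma_K$.

*Proof.* (a) For $t\in J_\mu(K)$, choose definably a point $p(\mu,t)$ minimizing $\|\nabla J_\mu\|$ on $K\cap\{J_\mu=t\}$. Cell decomposition cuts the interval $J_\mu(K)$ at finitely many points $b_j(\mu)$, including its ends. Between consecutive cuts, each coordinate $p^i(\mu,\cdot)$ is $C^1$, with a monotone derivative of constant sign.

Let $t=J_\mu(y)$ be at distance $\delta>0$ from the cuts. On one of the two intervals of length $\delta$ adjacent to $t$, $|\partial_tp^i|$ is at least its value at $t$. Hence $\delta|\partial_tp^i(\mu,t)|\le\operatorname{diam}K$. Differentiating $J_\mu(p(\mu,t))=t$ gives
$$1\le\|\nabla J_\mu(p)\|\,\|\partial_tp\|\le B\|\nabla J_\mu(y)\|/\delta.$$

(b) We may assume $z_l\to\bar y$. Curve selection gives a curve $y(\mu)$ with the same limits. For $\varphi(\mu):=J_\mu(y(\mu))$,
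$$\varphi'=\langle\nabla J_\mu/\mu,\ \mu y'\rangle-\tfrac12\|v_\mu\|^2\to-\tfrac12\|v\|^2.$$
By (a) and o-minimality, $\varphi=b_j+o(\mu)$ for one fixed $j$. Thus $b_j(\mu)=J(\bar y)-\frac\mu2\|v\|^2+o(\mu)$, so $j$ determines $\|v\|$. $\square$

**Lemma A.2.** Let $H(y,\mu)$ be definable and $C^1$, with $|H|\le B\mu^{-q}$ for some $q>0$.

(a) $\mu|\partial_\mu H|\le(q+1)|H|+\|\nabla H\|+1$.

(b) For each $R$ there is $\varepsilon>0$ such that $\mu|\partial_\mu H|\le\mu^\varepsilon(1+\|\nabla H\|)$ wherever $|H|\le R$.

(c) For each $t\in\mathbb R$ there are $\theta\in(0,1)$ and $\varepsilon'>0$ such that $|H-t|^\theta\le\|\nabla H\|+\mu^{\varepsilon'}$ wherever $|H-t|$ is small.

*Proof.* Along a curve, $\varphi(\mu):=H(y(\mu),\mu)$ satisfies
$$\mu\,\partial_\mu H=\mu\varphi'-\langle\nabla H,\mu y'\rangle.\tag{7}$$

(a) If the inequality fails for arbitrarily small $\mu$, it fails along a curve. By Fact 2.3(a), either $\mu\varphi'\to0$ or $\mu\varphi'/\varphi\to p\in[-q,0)$. In both cases (7) gives a contradiction.

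(b) Maximize $\mu|\partial_\mu H|/(1+\|\nabla H\|)$ over $\{y\in K:|H|\le R\}$, and choose a curve of maximizers. By (7) the maximum tends to $0$. By Fact 2.3(a) it is at most $\mu^\varepsilon$.

(c) Take $\varepsilon$ from (b) with $R=|t|+1$, and let $D=\{\mu^{\varepsilon/2}\le|H-t|\le1\}$. Suppose that a curve in $D$ has $\varphi\to t$ and $\|\nabla H\|=O(|\varphi-t|)$. Then $\mu\to0$, and (7) and (b) give $\mu\varphi'=o(|\varphi-t|)$. This contradicts Fact 2.3(a) for $\varphi-t$, whose exponent is positive.

Fact 2.3(b) now gives $|H-t|^\theta\le\|\nabla H\|$ on $D$, for small $|H-t|$. Outside $D$ we have $|H-t|^\theta\le\mu^{\theta\varepsilon/2}$. $\square$

**Lemma A.3.** For $t\in\mathbb R$, put $\Lambda:=J_\mu+\frac\mu2\|v_\mu\|^2-t$. There is $\theta\in(\frac12,1)$ such that $|\Lambda|^\theta\le\|\nabla J_\mu\|+\mu$ wherever $|\Lambda|$ is small.

*Proof.* Suppose that $0<|\Lambda|\to0$ and $\|\nabla J_\mu\|+\mu=O(|\Lambda|)$ along a curve. Then $\mu\to0$, $J_\mu(y(\mu))\to t$, and $v_\mu$ converges. Moreover $\|\nabla J_\mu\|$ tends to $0$ monotonically. Integrating along the curve gives
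$$J_\mu(y(\mu))-t=\int_0^\mu\Big(\langle\nabla J_\nu,y'\rangle-\tfrac12\|v_\nu\|^2\Big)d\nu=-\tfrac\mu2\|v_\mu\|^2+o(\|\nabla J_\mu\|+\mu).$$
So $\Lambda=o(|\Lambda|)$, a contradiction. Apply Fact 2.3(b). $\square$

## Appendix B: Proof of Theorem 3.2

Put $q=\alpha-1$ and $u_n:=d_n/\mu_n^q$. Since $\mu_n^{q+1}=\mu_1^\alpha/n$, (4) gives
$$\ell_n\ge\kappa u_n/n.\tag{8}$$
For short steps we also have $\ell_n\le Bu_n/n$.

Call two functions $b_i,b_j$ of Lemma A.1 equivalent if $b_i-b_j=O(\mu^q)$, and keep one from each class. Put $H_j:=(J_\mu-b_j)/\mu^q$. Then
$$\min_j|H_j|\le B(\mu^{-q}\|\nabla J_\mu\|+1),\qquad |H_i-H_j|\to\infty\quad(i\ne j,\ \mu\to0).\tag{9}$$
Let $X_n^j:=H_j(y_n,\mu_{n-1})$ and $\rho_n:=\min_j|X_n^j|$. From now on $n$ is large.

**Step 1: a recursion.** For $\mu\in[\mu_n,\mu_{n-1}]$, (3) gives
$$\|\nabla H_j(y_n,\mu)\|\le u_n+B\mu_n.\tag{10}$$
This interval has length $O(1/n)$ in the variable $\log\mu$. By Lemma A.2(a) and Grönwall's inequality, on this interval
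$$|H_j(y_n,\mu)-X^j_n|\le B(|X^j_n|+u_n+1)/n.\tag{11}$$
The descent condition (4) reads
$$X^j_{n+1}\le H_j(y_n,\mu_n)-c\,u_n\ell_n.\tag{12}$$
Combine (8), (11) and (12), and absorb the term linear in $u_n$ into the quadratic one. This gives
$$X^j_{n+1}\le X^j_n+\frac{B(|X^j_n|+1)-\kappa u_n^2}{n}.\tag{13}$$
By (9) and (10), $\rho_n\le B(u_n+1)$. Hence, with new constants,
$$X^j_{n+1}\le X^j_n+\delta^j_n,\qquad \delta_n^j:=\frac{B(|X^j_n|+1)-\kappa\rho_n^2}{n}.\tag{14}$$

**Step 2: $\liminf\rho_n<\infty$.** Suppose that $\rho_n\to\infty$. Since $\rho_n\le|X_n^j|=O(\mu_n^{-q})=o(n)$, we have $\delta^j_n=o(|X^j_n|)$. By (14), a negative $X_n^j$ stays negative. So each sequence $X^j$ eventually has constant sign.

The function $1/x$ decreases on each half-line. Therefore
$$\frac1{X^j_{n+1}}-\frac1{X^j_n}\ge\frac{-\delta^j_n}{X^j_n(X^j_n+\delta_n^j)}\ge\frac1n\left(\frac{\kappa\rho_n^2}{(X^j_n)^2}-o(1)\right).$$
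Thus $\sum_j1/X^j_n$ increases by at least $(\kappa-o(1))/n$ at each step. This is impossible, because the sum tends to $0$.

**Step 3: one sequence $X^j$ is bounded.** Fix $j$ and $R$ such that $|X^j_n|\le R$ infinitely often, and drop the index $j$. Enlarge $R$ so that $B(x+1)<\kappa x^2$ for $x\ge R$, with the constants of (14).

If $R\le|X_n|\le R+2$, then $\rho_n=|X_n|$ by (9), so $X_{n+1}\le X_n$. Also by (14), $X_n\le x$ implies $X_{n+1}\le x+1$ for $x\in\{R,-R-2\}$. Hence each of the conditions $X_n\le R+1$ and $X_n\le-R-1$ persists once it holds for a large $n$. Since $|X_n|\le R$ infinitely often, eventually $|X_n|\le R+1$.

**Step 4: a length estimate.** Now (13) gives $u_n=O(\sqrt n)$. By (11), $|H(y_n,\mu)|\le R+2$ for $\mu\in[\mu_n,\mu_{n-1}]$. Lemma A.2(b) therefore improves (11) to
$$|H(y_n,\mu_n)-X_n|\le B\mu_n^\varepsilon(u_n+1)/n.$$
Using (12), (8) and $u_n\le1+u_n^2$, we get
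$$X_{n+1}\le X_n-\tfrac c2u_n\ell_n+B\mu_n^\varepsilon/n.$$
Here $\sum_{i\ge n}\mu_i^\varepsilon/i=O(\mu_n^\varepsilon)$. So $X_n$ has a limit $t$, and $\sum u_n\ell_n<\infty$. By (8), $\liminf u_n=0$.

Put $E_n:=X_n-t+B\sum_{i\ge n}\mu_i^\varepsilon/i$. Then $E_n\downarrow0$ and $E_n-E_{n+1}\ge\frac c2u_n\ell_n$. Lemma A.2(c) and (10) give $E_n^\theta\le u_n+\mu_n^\sigma$ for some $\sigma>0$.

Let $I:=\{n:u_n<\mu_n^\sigma\}$. For $n\notin I$, concavity gives
$$E_n^{1-\theta}-E_{n+1}^{1-\theta}\ge(1-\theta)E_n^{-\theta}(E_n-E_{n+1})\ge\tfrac c4(1-\theta)\ell_n.$$
Therefore
$$\sum_{n\notin I}\ell_n<\infty.\tag{15}$$

**Step 5: conclusion.** If $I$ is finite, the run converges by (15), and $\liminf u_n=0$. If $I$ is infinite, let $n^+$ be the first index in $I$ with $n^+\ge n$. Then $u_{n^+}\to0$, and $\|y_{n^+}-y_n\|\to0$ by (15).

In both cases, every cluster point is a limit of iterates along which $u_n\to0$. This proves (a). If $\alpha\ge2$, then $d_n/\mu_n\to0$ along these iterates, so Fact 2.1 and Lemma A.1(b) give (c). For short steps,
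$$\sum_{n\in I}\ell_n\le B\sum_n\mu_n^\sigma/n<\infty,$$
which together with (15) proves (b). $\square$

## Appendix C: Proof of Theorem 3.4

Put $t=J(y^\star)$. Choose a ball $K$ centered at $y^\star$ on which $J\ge t$. Shrink it so that the inequality of Lemma A.3 holds on all of $K$ for small $\mu$. Let $M=\{y\in\operatorname{int}K:J(y)=t\}$, and define
$$H:=\frac{J_\mu-t}{\mu}\ge-\frac{L^2}2,\qquad H_0(y):=\liminf_{(z,\mu)\to(y,0)}H(z,\mu).$$
On $\operatorname{int}K$, the function $H_0$ is lower semicontinuous. It equals $-s^2/2$ on $M$ and $+\infty$ elsewhere.

With $\varepsilon:=1/\theta-1\in(0,1)$, (2) and Lemma A.3 give
$$\mu|\partial_\mu H|=\big|H+\tfrac12\|v_\mu\|^2\big|\le\mu^\varepsilon(1+\|\nabla H\|)^{1+\varepsilon}.\tag{16}$$
Fix $\sigma\in(\theta,1)$, with $\sigma>\alpha-1$ if $\alpha<2$. By (16), uniformly as $\mu\to0$,
$$\|\nabla J_\mu\|\le\mu^\sigma\quad\Longrightarrow\quad H=-\tfrac12\|v_\mu\|^2+o(1).\tag{17}$$

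**Proof of (a).** Take $(z_l,\nu_l)\to(y,0)$ with $H(z_l,\nu_l)\to H_0(y)$. Let $z_l'$ minimize $H(\cdot,\nu_l)+\nu_l^{\sigma-1}\|\cdot-z_l\|$ over $K$. Since $H$ is bounded below, $z_l'\to y$. So $z'_l$ is eventually interior, and $\|\nabla J_{\nu_l}(z_l')\|\le\nu_l^\sigma$.

Also $H(z'_l,\nu_l)\le H(z_l,\nu_l)$, which forces $H(z_l',\nu_l)\to H_0(y)$. Now (17) and Fact 2.1 give a multiplier of norm $s(y)$.

**Proof of (b).** Let $E_n:=J_{\mu_n}(y_n)-t+\frac12L^2\mu_n$. While the run is in $K$, (2), (4) and Lemma A.3 give
$$0\le E_{n+1}\le E_n-c\,d_n\ell_n,\qquad E_n^\sigma\le B(d_n+\mu_n^\sigma).$$
The concavity argument of Step 4 then shows, for any $\alpha$, that
$$\sum_{n:\ d_n>\mu_n^\sigma}\ell_n\le BE_{n_1}^{1-\sigma},\tag{18}$$
where the sum covers any initial segment of the run contained in $K$.

For short steps and $\alpha<2$, the other steps have total length at most $\overline\gamma\sum_{n\ge n_1}\mu_n^{1+\sigma}$. Both bounds tend to $0$ as $y_{n_1}\to y^\star$ and $n_1\to\infty$. Each step has length $O(\mu_n)$, so the first iterate to leave a small ball around $y^\star$ would still lie in $K$. The two bounds exclude such an exit.

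**A monotonicity estimate for $\alpha\ge2$.** Put $u_n:=d_n/\mu_n$, $X_n:=H(y_n,\mu_{n-1})$ and $Y_n:=H(y_n,\mu_n)$. For $y_n\in K$ and large $n$, (3) and (16) give
$$|Y_n-X_n|\le B\mu_n^\varepsilon(1+u_n^2)/n.\tag{19}$$
By (4) and $\alpha\ge2$,
$$Y_n-X_{n+1}\ge c\underline\gamma\mu_n^2u_n^2\ge c\underline\gamma\mu_1^2u_n^2/n.$$
Hence, while the run stays in $K$,
$$X_{n+1}\le X_n-\kappa\frac{u_n^2}n+B\frac{\mu_n^\varepsilon}n,\qquad X_{n'}\le Y_n+B\mu_n^\varepsilon\quad(n'>n).\tag{20}$$

**Proof of (c).** The function $s$ is upper semicontinuous on $M$, and $\Sigma_K$ is finite. So there is a ball $K'\subset\operatorname{int}K$ centered at $y^\star$ with
$$\Sigma_K\cap\Big(s(y^\star),\ \sup_{M\cap K'}s\Big]=\emptyset.\tag{21}$$

Suppose that $y^\star$ is not a local maximizer of $s$. Take $z\in M$ arbitrarily close to $y^\star$ with $H_0(z)<H_0(y^\star)$. Curve selection gives $z(\mu)\to z$ with $H(z(\mu),\mu)\to H_0(z)$. Start a run at $y_{n_1}=z(\mu_{n_1})$, where $n_1$ is any index large enough that $Y_{n_1}+B\mu_{n_1}^\varepsilon<H_0(y^\star)$.

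Assume that this run stays in $K'$. Since $X_n$ is bounded below, (20) gives $\sum u_n^2/n<\infty$. Along a subsequence, therefore, $u_n\to0$, $y_n\to\bar y\in K'$ and $v_{\mu_n}(y_n)\to\bar v$. Lemma A.1(b) gives $\|\bar v\|\in\Sigma_K$.

By (17) and (19), $X_n\to-\frac12\|\bar v\|^2$ along this subsequence. So (20) yields
$$H_0(\bar y)\le-\tfrac12\|\bar v\|^2<H_0(y^\star).$$
Thus $\bar y\in M$ and $s(y^\star)<\|\bar v\|\le s(\bar y)$, contradicting (21). The run therefore leaves $K'$, and $y^\star$ is not stable.

**Proof of (d).** Let $v^\star$ be the unique multiplier. By (a), $H_0(y^\star)=-\frac12\|v^\star\|^2$. For small $r$, we have $H_0>H_0(y^\star)$ on the shell $r/2\le\|y-y^\star\|\le r$. By compactness, there is $\zeta>0$ such that $H\ge H_0(y^\star)+2\zeta$ on this shell for all small $\mu$.

Start a run sufficiently late and sufficiently close to $y^\star$. By (18), it remains as close to $y^\star$ as we wish until the first index $n$ with $d_n\le\mu_n^\sigma$. If there is no such index, we are done.

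Otherwise, Fact 2.1 and uniqueness show that $v_{\mu_n}(y_n)$ is close to $v^\star$. By (17), $Y_n\le H_0(y^\star)+\zeta$. By (20), $X_{n'}<H_0(y^\star)+2\zeta$ for $n'>n$, as long as the run stays in $K$. So no later iterate lies in the shell. The steps are shorter than $r/2$, so the run cannot cross the shell either. $\square$
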